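# Fourier series based bandwidth selectors without boundary conditions: optimal rates for Hölder densities on a known or unknown interval

Claude

*Autonomous unpublished manuscript*

**Abstract:** The theory of Fourier series based plug-in bandwidth selectors relies on a known support and on periodic boundary conditions. We remove both assumptions, for densities that vanish outside a compact interval and have Hölder smoothness $\nu>2$ and nonzero curvature on it. For the relative error with respect to the asymptotically optimal bandwidth, the minimax rate in probability is shown to be $n^{-\rho}$ when the interval is known, where
$$\rho=\min\Big\{\frac{4(\nu-2)}{4\nu+1},\frac{\nu-1}{2\nu+1}\Big\},$$
and $n^{-\min(\rho,1/3)}$ when it is unknown. Selectors that do not use $\nu$ attain these rates up to a power of $\log\log n$, and no selector improves on them for all $\nu$. For periodic densities on a known interval, the method has the rate $n^{-1/2}$ as soon as $\nu\ge17/4$.

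**Keywords:** Kernel density estimation, bandwidth selection, Fourier series based selectors, boundary effects, unknown support, adaptation.

**AMS Subject Classification:** 62G07, 62G20.

## 1. Introduction

Given independent observations $X_1,\dots,X_n$ from a density $f$, the kernel estimator of $f$ is
$$f_n(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big),$$
where $K$ is a symmetric density and $h>0$ is the bandwidth. Suppose that $f$ vanishes outside $[a,b]$ and is smooth on this interval. Once $f_n$ is corrected near the endpoints, the leading terms of its mean integrated square error are minimized by
$$h_1=c_{1,K}\,\psi^{-1/5}n^{-1/5},\qquad \psi=\psi(f)=\int_a^bf''(x)^2dx,$$
where $c_{1,K}$ depends only on $K$ (see Jones [11], Cheng [4] and Wand and Jones [23]). A direct plug-in selector replaces $\psi$ by an estimator.

Tenreiro [20] estimates $\psi$ by a Fourier series with a random number of terms (see also [21, 22]). Theorem 1 of [20] assumes that $[a,b]$ is known, that $f$ has Hölder smoothness $\nu>5/2$, and that $f$ and its derivatives take the same values at $a$ and $b$. If the number of terms lies in a window depending on $\nu$, it bounds the relative error $\hat h/h_1-1$ by $n^{-(2\nu-5)/(2\nu)}$ for $\nu<5$, by $n^{-1/2}\log n$ for $\nu=5$, and by $n^{-1/2}$ for $\nu>5$. The boundary conditions are essential to that method: if $f(a)\ne f(b)$ or $f'(a)\neq f'(b)$, the series being estimated diverges.

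For densities that are periodic or smooth on the whole line, the problem is well understood. Bickel and Ritov [1] found the exponent $\min\{4(\nu-2)/(4\nu+1),1/2\}$ for the estimation of $\psi$ (see also Laurent [12]). The consequences for bandwidth selection are studied by Hall and Marron [10] and Fan and Marron [7]. Efromovich and Low [6] showed that ignorance of $\nu$ is costless above $17/4$ but not below. Adaptive estimators of related functionals are given by Giné and Nickl [8] and, on the sphere, by Durastanti [5].

Less is known in the presence of a boundary. The closest work is that of Cheng [3, 4], who estimated $\psi$ by local polynomial fitting and proved the asymptotic normality of the resulting bandwidth. Goldstein and Messer [9] studied nonparametric rates for functionals involving point values of derivatives. We know of no earlier determination of the best rate for $\psi$, over all $\nu>2$, without boundary conditions or with an unknown interval.

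The aim of this paper is to find these rates and to attain them by Fourier series based selectors. Put $\nu^*=(9+\sqrt{193})/8\approx2.86$. Over Hölder balls on which $\psi$ is bounded away from zero, the minimax rate in probability is $n^{-\rho}$, with $\rho$ as follows.

| Smoothness | Periodic, known interval | Known interval | Unknown interval |
|---|---|---|---|
| $2<\nu\le\nu^*$ | $\frac{4(\nu-2)}{4\nu+1}$ | $\frac{4(\nu-2)}{4\nu+1}$ | $\frac{4(\nu-2)}{4\nu+1}$ |
| $\nu^*\le\nu\le4$ | $\frac{4(\nu-2)}{4\nu+1}$ | $\frac{\nu-1}{2\nu+1}$ | $\frac{\nu-1}{2\nu+1}$ |
| $4\le\nu\le17/4$ | $\frac{4(\nu-2)}{4\nu+1}$ | $\frac{\nu-1}{2\nu+1}$ | $\frac13$ |
| $\nu\ge17/4$ | $\frac12$ | $\frac{\nu-1}{2\nu+1}$ | $\frac13$ |

The last two columns, and their adaptive versions, are our main contribution. The periodic column contains the known exponents, which we obtain for random truncation points, where [20] loses a power of $n$.

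The exponent $(\nu-1)/(2\nu+1)$ is that of estimating $f'$ at a point (Stone [19]). It appears because the first variation of $\psi$ in a direction $p$ contains the term $2[f''p']_a^b$. The exponent $1/3$ comes from densities with a double zero at an unknown endpoint.

Section 2 defines the estimator of $\psi$. Section 3 gives rates for arbitrary random truncation points and for a fully data-based choice. It also gives a single selector that needs no boundary conditions and, at each fixed density covered by Theorem 1 of [20], is at least as fast as the bound given there. Section 4 contains the lower bounds, Section 5 some conclusions, and Section 6 the proofs.

## 2. A boundary corrected Fourier series estimator

Write $\nu=s+\alpha>2$, with $s$ an integer and $\alpha\in\,]0,1]$, and let
$$\|f\|_\nu=\max_{0\le j\le s}\sup_{[a,b]}|f^{(j)}|+\sup_{a\le x<y\le b}\frac{|f^{(s)}(x)-f^{(s)}(y)|}{|x-y|^\alpha}.$$
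For $R\ge1$, let $\mathcal H_{a,b}(\nu,R)$ be the set of densities that vanish outside $[a,b]$ and satisfy $\|f\|_\nu\le R$ and $\psi(f)\ge1/R$. We consider three models, with classes $\mathcal C_d=\mathcal C_d(\nu,R)$.

- **Model 1.** The interval is known, and $\mathcal C_1$ consists of the $f\in\mathcal H_{a,b}(\nu,R)$ with $f^{(j)}(a)=f^{(j)}(b)$ for $0\le j\le s$. This is the setting of [20].
- **Model 2.** The interval is known, and $\mathcal C_2=\mathcal H_{a,b}(\nu,R)$.
- **Model 3.** The interval is unknown, and $\mathcal C_3$ is the union of the $\mathcal H_{a,b}(\nu,R)$ with $b-a\le R$.

Let $n\ge16$ and $m=\lfloor n/2\rfloor-1$. In Models 1 and 2 put $Y_i=(X_i-a)/(b-a)$ for $i\le2m$. In Model 3, replace $a$ and $b$ by the sample minimum $\hat a$ and maximum $\hat b$, delete these two observations without reordering the others, and proceed as in Model 2. To describe the estimator we suppose that $[a,b]=[0,1]$.

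**Extension.** Fix an even $C^\infty$ function $w$, with values in $[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $]-2,2[$. Put $\chi(x)=w(4x)$. By a lemma of Seeley [17], there are real numbers $\omega_j$, $j\ge0$, such that
$$\sum_j|\omega_j|2^{jr}<\infty,\qquad\sum_j\omega_j(-2^j)^r=1,\qquad r=0,1,2,\dots\tag{1}$$

We extend $f$ from $[0,1]$ to a function $g$ of period 2. In Model 1, $g$ is the extension of period 1. Otherwise, with $f^*(x)=f(1-x)$, we set
$$g(-t)=\sum_j\omega_j\{(\chi f)(2^jt)+(\chi f^*)(2^j(1-t))\},\qquad0<t<1.$$
Estimating a smooth extension is a known way of removing boundary bias (see Mynbaev and Martins-Filho [15]).

Write $\langle v,z\rangle=\int_{-1}^1vz$. For continuous $v$ of period 2, a change of variables gives $\langle g,v\rangle=\int_0^1f\,Tv$. Here $Tv(x)=v(x)+v(x-1)$ in Model 1, and otherwise
$$Tv(x)=v(x)+\sum_j\omega_j2^{-j}\{\chi(x)v(-2^{-j}x)+\chi(1-x)v(1+2^{-j}(1-x))\}.$$
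With $e_k(x)=e^{\mathrm i\pi kx}$, the Fourier coefficient $g_k=\langle g,e_{-k}\rangle/2$ therefore has two independent unbiased estimators,
$$\hat g_{j,k}=\frac1{2m}\sum_{i=(j-1)m+1}^{jm}Te_{-k}(Y_i),\qquad j=1,2.$$
Let $u=g''$, and let $\hat u_j$ be the formal series $-\pi^2\sum_kk^2\hat g_{j,k}e_k$.

**Decomposition of $\psi$.** From now on, sums over $q$ run through $1,2,4,8,\dots$. For $v=\sum_kv_ke_k$ let $S_qv=\sum_kw(k/q)v_ke_k$, with $S_q=0$ for $q<1$, and put
$$\Delta_q=S_q-S_{q/2},\qquad\Gamma_q=S_q+S_{q/2}-2S_{q/8}.$$
Since $(S_qu)^2-(S_{q/2}u)^2=\Delta_qu\,(\Gamma_qu+2S_{q/8}u)$, we have
$$\psi=\sum_q(A_q+B_q),\qquad A_q=\int_0^1\Delta_qu\;\Gamma_qu,\qquad B_q=2\int_0^1\Delta_qu\;S_{q/8}u.\tag{2}$$
This is the paraproduct decomposition of Bony [2]. The term $A_q$ pairs comparable frequencies. The integrand of $B_q$ has only high frequencies, so $B_q$ is a boundary effect. We estimate these terms by
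$$\hat A_q=\int_0^1\Delta_q\hat u_1\;\Gamma_q\hat u_2,\qquad\hat B_q=2\int_0^1\Delta_q\hat u_1\;S_{q/8}\hat u_2,$$
and truncate the two series at different points. Robins *et al.* [16] make a related use of unequal truncation.

For a general interval and real $N,M\ge1$, define
$$\hat\psi_{N,M}=(b-a)^{-5}\Big(\sum_{q\le N}\hat A_q+\sum_{q\le M}\hat B_q\Big),\qquad\hat h_{N,M}=c_{1,K}\max(\hat\psi_{N,M},1/n)^{-1/5}n^{-1/5}.$$
In Model 1 only even frequencies occur, so that $\hat B_q=B_q=0$. The estimator is then a tapered, split-sample version of the one in [20].

## 3. A direct plug-in method without boundary conditions

We say that $Z_n=O_p(r_n)$ uniformly on a class $\mathcal C$ if
$$\lim_{t\to\infty}\limsup_n\sup_{f\in\mathcal C}\mathrm P_f(|Z_n|>tr_n)=0.$$
For $\lambda\ge1$ put
$$\xi_n(\nu,\lambda)=\Big(\frac{\sqrt\lambda}n\Big)^{\frac{4(\nu-2)}{4\nu+1}},\qquad\zeta_n(\nu,\lambda)=\Big(\frac\lambda n\Big)^{\frac{\nu-1}{2\nu+1}}.$$
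The rates $r_{d,n}=r_{d,n}(\nu,\lambda)$ of the three models are
$$r_{1,n}=\begin{cases}\xi_n,&\nu<17/4,\\ n^{-1/2},&\nu\ge17/4,\end{cases}\qquad r_{2,n}=\max(\xi_n,\zeta_n),\qquad r_{3,n}=\max(\xi_n,\zeta_n,n^{-1/3}).$$
For $\lambda=1$ they are those of the table.

**Theorem 1.** *Let $\nu>2$, $R\geq1$ and $d\in\{1,2,3\}$. Let $1\le N_1\le N_2$ and $1\le M_1\le M_2\le n^{1/6}$ be deterministic sequences, and let $\hat N,\hat M$ be any statistics such that*
$$\mathrm P_f(N_1\le\hat N\le N_2,\ M_1\le\hat M\le M_2)\to1$$
*uniformly on $\mathcal C_d(\nu,R)$. Put*
$$\delta_{1,n}=n^{-1/2}+n^{-1}N_2^{9/2}+N_1^{-2(\nu-2)},$$
$$\delta_{2,n}=\delta_{1,n}+n^{-1/2}M_2^{3/2}+M_1^{-(\nu-1)},\qquad\delta_{3,n}=\delta_{2,n}+n^{-1/3}.$$

(i) *If $\delta_{d,n}\to0$, then $\hat h_{\hat N,\hat M}/h_1-1=O_p(\delta_{d,n})$ uniformly on $\mathcal C_d(\nu,R)$.*

(ii) *If $N_1,N_2$ are of order $n^{2/(4\nu+1)}$ and $M_1,M_2$ are of order $\min(n^{1/(2\nu+1)},n^{1/6})$, then $\delta_{d,n}=O(r_{d,n}(\nu,1))$.*

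The two truncation points matter. For $11/4<\nu<3$, no common choice $N=M$ makes $\delta_{2,n}$ of order $r_{2,n}(\nu,1)$.

We now choose $N$ and $M$ without using $\nu$ or $R$, by a rule in the spirit of Lepski [13]. Let $\mathbb 1$ be the indicator of $[0,1]$, extended with period 2, and put
$$v_q=\Delta_q(\mathbb 1\,\Gamma_q\hat u_2),\qquad z_q=2\Delta_q(\mathbb 1\,S_{q/8}\hat u_2),\qquad G_q=T(v_q''),\qquad H_q=T(z_q'').$$
These functions depend only on the second subsample, and $\hat A_q$ and $\hat B_q$ are the averages of $G_q$ and $H_q$ over $Y_1,\dots,Y_m$.

Let $\ell=\log\log n$. For a function $G$ on $[0,1]$, let $V(G)$ be the unbiased sample variance of $G(Y_1),\dots,G(Y_m)$, and put
$$t(G)=2\sqrt{\frac{\ell\,V(G)}m}+\frac{10\,\ell\sup|G|}{m-1},\qquad\tau_q=\frac{\sqrt\ell\,q^{9/2}}n,\qquad\tau'_q=\sqrt{\frac\ell n}\,q^{3/2}.$$
The truncation points are defined as follows.

- $\hat N$ is the largest dyadic $q\in\,]n^{1/9},n^{2/9}]$ with $|\hat A_q|>t(G_q)+\tau_q$. If there is none, $\hat N=n^{1/9}$.
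- $\hat M$ is the largest dyadic $q\le n^{1/6}$ with $|\hat B_q|>t(H_q)+\tau'_q$. If there is none, $\hat M=1$.

We denote by $\hat h^{(d)}$ the bandwidth $\hat h_{\hat N,\hat M}$ obtained in this way in Model $d$.

**Theorem 2.** *For all $\nu>2$, $R\ge1$ and $d\in\{1,2,3\}$,*
$$\hat h^{(d)}/h_1-1=O_p\big(r_{d,n}(\nu,\ell)\big)$$
*uniformly on $\mathcal C_d(\nu,R)$. Moreover, $\hat h^{(3)}$ has the rate $r_{2,n}(\nu,\ell)$ uniformly on the densities of $\mathcal C_3(\nu,R)$ with $\min(f(a),f(b))\ge1/R$.*

When the interval is known, the choice between Models 1 and 2 can also be left to the data. Let $Q$ be the largest power of 2 not exceeding $n^{1/9}$. With the coefficients of Model 2, put
$$\hat g=\sum_kw(k/Q)\hat g_{1,k}e_k,\qquad\hat D_j=\hat g^{(j)}(1)-\hat g^{(j)}(0).$$
Let $\hat h^*=\hat h^{(1)}$ if $\max_{0\le j\le3}|\hat D_j|\le1/\log n$, and $\hat h^*=\hat h^{(2)}$ otherwise.

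**Corollary.** *Let $\nu>2$ and fix $f\in\mathcal C_2(\nu,R)$. Then $\hat h^*/h_1-1=O_p(r_{2,n}(\nu,\ell))$. If also $\nu>3$ and $f^{(j)}(a)=f^{(j)}(b)$ for $0\le j\le3$, then $\hat h^*/h_1-1=O_p(r_{1,n}(\nu,\ell))$.*

Like Theorem 1 of [20], the corollary concerns a fixed density. On the densities of that theorem, $\hat h^*$ has a better rate than the one given there for $5/2<\nu\le5$, and the same rate for $\nu>5$. It also covers $2<\nu\le5/2$ and densities that satisfy no boundary condition.

## 4. Optimality of the rates

In Models 1 and 2 we take $[a,b]=[0,1]$. A selector is any sequence $\tilde h$ of measurable functions of the sample.

**Theorem 3.** *For each $\bar\nu>2$ there are constants $c,R_0>0$ with the following property. Let $R\ge R_0$ and $d\in\{1,2,3\}$, let $\tilde h$ be any selector, and put*
$$\pi_n(\nu,\lambda)=\sup_{f\in\mathcal C_d(\nu,R)}\mathrm P_f\big(|\tilde h/h_1-1|>c\,r_{d,n}(\nu,\lambda)\big).$$

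(i) *For every $\nu\in\,]2,\bar\nu[$ we have $\liminf_n\pi_n(\nu,1)\ge1/3$.*

(ii) *For every $\nu$ in a dense $G_\delta$ subset of $]2,\bar\nu[$, which may depend on $\tilde h$, we have $\limsup_n\pi_n(\nu,\ell)\ge1/3$.*

Part (i) and Theorem 1 establish the table. Part (ii) shows that no selector improves the order of the bounds in Theorem 2 on a whole interval of values of $\nu$. It cannot be asserted for every $\nu$, because Theorem 1 removes the factor $\ell$ at any prescribed value. The iterated logarithm arises from mixing over scales, as in the adaptive testing problem of Spokoiny [18].

## 5. Conclusions

Without boundary conditions, the rate $n^{-1/2}$ is not attainable uniformly over large Hölder balls of any order. The boundary determines the rate as soon as $\nu>\nu^*$. Ignorance of the interval leaves the rate unchanged for $\nu\le4$ and caps it at $n^{-1/3}$ beyond that value. A Fourier series method with two truncation points is optimal in all these cases.

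As in [20], the target is $h_1$ and not the exact minimizer of the mean integrated square error. The results are asymptotic, and we have not studied the finite sample behaviour of the selectors.

## 6. Proofs

Put $\sigma=\nu-2$. In Sections 6.1–6.3, $C$ denotes constants that depend only on $\nu$, $R$, $w$ and the $\omega_j$. Norms of periodic functions are taken on $[-1,1]$.

If $n\ge2R$ and $|\hat\psi_{N,M}-\psi|\le1/(2R)$, then $|\hat h_{N,M}/h_1-1|\le C|\hat\psi_{N,M}-\psi|$. For the upper bounds it therefore suffices to control $\hat\psi_{N,M}-\psi$.

Unless Model 3 is mentioned, we work in Model 1 or 2 with $[a,b]=[0,1]$, since rescaling only changes $R$. The bounds for $\hat\psi_{N,M}-\psi$ do not use the assumption $\psi\ge1/R$.

### 6.1. Preliminary lemmas

**Lemma 1.** *We have $\sup_{[0,1]}|Tv|\le C\|v\|_\infty$ and $\int_0^1|Tv|^2\le C\|v\|_2^2$. Moreover, $\|u\|_\infty+\|S_qu\|_\infty\le C$ and*
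$$\|u-S_qu\|_\infty+\|\Delta_qu\|_\infty+\|\Gamma_qu\|_\infty\le Cq^{-\sigma}.$$

*Proof.* The bounds on $T$ follow from the triangle inequality, a change of variables and (1).

Next, $g$ has Hölder norm of order $\nu$ at most $C$ on $\mathbb R$. This is clear in Model 1. In Model 2, the $j$th term of the series defining $g$ has norm at most $C|\omega_j|2^{j\nu}$, which is summable. By (1), the one-sided derivatives of $g$ up to order $s$ agree at the integers.

Finally,
$$S_qv(x)=\int_{\mathbb R}v(x-t/q)W(t)\,dt,\tag{3}$$
where $W$ is the Schwartz function with $\int W(t)e^{-\mathrm i\pi yt}dt=w(y)$. It has integral 1, and its moments of positive order vanish. Taylor's formula gives $\|u-S_qu\|_\infty\le Cq^{-\sigma}$, and the other bounds follow. □

**Lemma 2.** *Let $q\ge8$. Let $y$ and $z$ be trigonometric polynomials whose frequencies satisfy $|k|>q/2$ and $|k|<q/4$, respectively. Then*
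$$\Big|\int_0^1yz\Big|\le\frac Cq\|y\|_\infty\|z\|_\infty,\qquad\|\Delta_q(\mathbb 1z)\|_2\le\frac C{\sqrt q}\|z\|_\infty,\qquad\|S_{q/8}(\mathbb 1y)\|_2\le\frac C{\sqrt q}\|y\|_\infty.$$

*Proof.* The frequencies of $yz$ exceed $q/4$ in modulus, so $S_{q/8}(yz)=0$. Hence $\int_0^1yz=\langle yz,\mathbb 1-S_{q/8}\mathbb 1\rangle$. Since $\|\mathbb 1(\cdot-t)-\mathbb 1\|_1\le2|t|$, formula (3) gives $\|\mathbb 1-S_{q/8}\mathbb 1\|_1\le C/q$. This proves the first inequality.

Apply it with $y=e_{-k}$. The Fourier coefficients of $\mathbb 1z$ with $|k|>q/2$ are then at most $C\|z\|_\infty/q$ in modulus. The operator $\Delta_q$ retains at most $4q$ of these coefficients and no others, so Parseval's identity gives the second inequality. The third follows in the same way with $z=e_{-k}$. □

Let $\bar A_q$ and $\bar B_q$ be the conditional means of $\hat A_q$ and $\hat B_q$ given the second subsample. They are obtained by replacing $\hat u_1$ with $u$. Put
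$$\varepsilon_q=q^{9/2}n^{-1}+q^{2-\sigma}n^{-1/2}.$$

**Lemma 3.** (a) *For all $q$,*
$$|A_q|\le Cq^{-2\sigma},\qquad\mathrm E|\bar A_q-A_q|\le Cq^{2-\sigma}n^{-1/2},\qquad\mathrm E|\hat A_q-A_q|\le C\varepsilon_q.$$
*For $q\le n^{2/9}$, also $\mathrm E\,t(G_q)\le C\sqrt\ell\,\varepsilon_q$.*

(b) *For all $q$, $|B_q|\le Cq^{-\sigma-1}$. For $q\le n^{1/6}$,*
$$\mathrm E|\bar B_q|\le Cq^{-\sigma-1},\qquad\mathrm E|\hat B_q-B_q|\le Cq^{3/2}n^{-1/2},\qquad\mathrm E\,t(H_q)\le C\tau'_q.$$

*Proof.* Let $v$ be a fixed real trigonometric polynomial of degree less than $2q$, and let $G=T(v'')$. Then $\langle\hat u_j,v\rangle$ is the average of $G$ over the $j$th subsample, and its mean is $\langle u,v\rangle$. By Lemma 1,
$$\mathrm E\,G(Y_1)^2\le Cq^4\|v\|_2^2,\qquad\sup|G|\le Cq^{5/2}\|v\|_2.$$
Consequently
$$\mathrm E|\langle\hat u_j-u,v\rangle|\le Cq^2n^{-1/2}\|v\|_2,\qquad\mathrm E\,t(G)\le C\sqrt\ell\,q^2n^{-1/2}\|v\|_2,\tag{4}$$
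the second bound being valid when $q\ell\le n$. We also have $\mathrm E|\hat g_{j,k}-g_k|^2\le C/n$ for all $k$.

(a) The bound on $A_q$ follows from Lemma 1 and the Cauchy–Schwarz inequality. Since $\bar A_q-A_q=\langle\hat u_2-u,\Gamma_q(\mathbb 1\Delta_qu)\rangle$, the second bound follows from (4). By Parseval's identity,
$$\mathrm E\|v_q\|_2\le\mathrm E\|\Gamma_q\hat u_2\|_2\le C(q^{-\sigma}+q^{5/2}n^{-1/2}).$$
As $\hat A_q-\bar A_q=\langle\hat u_1-u,v_q\rangle$, the last two bounds follow by applying (4) to $v_q$, conditionally on the second subsample.

(b) All the quantities vanish for $q<8$. For $q\ge8$, Lemmas 1 and 2 give the bound on $B_q$. If $q\le n^{1/6}$, then
$$\mathrm E\|S_{q/8}\hat u_2\|_\infty\le C+C\sum_{|k|<q/4}k^2n^{-1/2}\le C.$$
Lemma 2 now gives $\mathrm E|\bar B_q|\le Cq^{-\sigma-1}$ and $\mathrm E\|z_q\|_2\le Cq^{-1/2}$. Applying (4) conditionally to $z_q$ yields the stated bound on $\mathrm E\,t(H_q)$, and $\mathrm E|\hat B_q-\bar B_q|\le Cq^{3/2}n^{-1/2}$. Finally,
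$$\bar B_q-B_q=2\langle\hat u_2-u,S_{q/8}(\mathbb 1\Delta_qu)\rangle,$$
so that $\mathrm E|\bar B_q-B_q|\le Cq^{3/2-\sigma}n^{-1/2}$ by (4) and Lemma 2. □

Note for later use that the only properties of $u$ needed in (2) and in part (a) are
$$\|u\|_2\le C,\qquad\|u-S_qu\|_2\le Cq^{-\sigma}.\tag{5}$$

The next lemma shows that an interval of small probability carries little curvature.

**Lemma 4.** *Let $f\in\mathcal C_3(\nu,R)$, let $I\subset[a,b]$ be an interval, and put $\mu=\int_If$ and $\beta=\min(\sigma,1)$. Then $\int_I(f'')^2\le C\mu^{\beta/(\beta+2)}$.*

*Proof.* We may assume $\mu>0$. The function $f''$ is bounded by $R$ and is $\beta$-Hölder with constant $R$. Fix a smooth $\varphi$ with compact support in $]0,1[$ and integral 1. On an interval $I'=[x_0,x_0+l]\subset I$, two integrations by parts give
$$l^{-1}\int_{I'}f''(x)\,\varphi\Big(\frac{x-x_0}l\Big)dx=l^{-3}\int_{I'}f(x)\,\varphi''\Big(\frac{x-x_0}l\Big)dx.$$
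Since $f\ge0$, it follows that $\sup_{I'}|f''|\le C(l^{-3}\int_{I'}f+l^\beta)$. Using $(f'')^2\le R|f''|$, we get
$$\int_{I'}(f'')^2\le C\Big(l^{-2}\int_{I'}f+l^{1+\beta}\Big).$$

Let $l_0=\mu^{1/(\beta+2)}\le1$. If $I$ has length at most $l_0$, the integral is at most $R^2l_0\le R^2l_0^\beta$. Otherwise split $I$ into intervals with lengths in $[l_0/2,l_0]$ and sum. This gives the bound $C(l_0^{-2}\mu+l_0^\beta)=2Cl_0^\beta$. □

### 6.2. Proof of Theorem 1

For $q\le N_2$ we have $q^{2-\sigma}\le q^{-1/4}\max(1,N_2^{9/4-\sigma})$. Also,
$$2N_2^{9/4-\sigma}n^{-1/2}\le N_2^{9/2}n^{-1}+N_2^{-2\sigma}.$$
Hence $\sum_{q\le N_2}\varepsilon_q\le C\delta_{1,n}$.

For all $N\in[N_1,N_2]$ and $M\in[M_1,M_2]$, the error $|\hat\psi_{N,M}-\psi|$ is at most
$$\sum_{q\le N_2}|\hat A_q-A_q|+\sum_{q>N_1}|A_q|+\sum_{q\le M_2}|\hat B_q-B_q|+\sum_{q>M_1}|B_q|.$$
The last two sums vanish in Model 1. By Lemma 3, for $d=1,2$,
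$$\mathrm E\sup_{N,M}|\hat\psi_{N,M}-\psi|\le C\delta_{d,n},\tag{6}$$
where the supremum is over these $N$ and $M$. This proves (i) for $d=1,2$.

In Model 3, put $\mu=1-\int_{\hat a}^{\hat b}f$, so that $\mathrm E\mu=2/(n+1)$. Given $(\hat a,\hat b)$, the remaining observations are independent with density $f/(1-\mu)$ on $[\hat a,\hat b]$. On the event $\mu\le1/2$ we have $1/(2R)\le\hat b-\hat a\le R$, so the conditional density of the $Y_i$ has Hölder norm at most $C$ on $[0,1]$. On this event, every bound for Model 2 therefore holds conditionally, with $\psi$ replaced by
$$\psi^*=(1-\mu)^{-2}\int_{\hat a}^{\hat b}(f'')^2.$$
On the same event,
$$|\psi^*-\psi|\le C\mu+\int_a^{\hat a}(f'')^2+\int_{\hat b}^b(f'')^2.\tag{7}$$
By Lemma 4, the right-hand side is uniformly $O_p(n^{-\beta/(\beta+2)})$. This exponent equals $1/3$ for $\sigma\ge1$ and exceeds $4\sigma/(4\sigma+9)$ for $\sigma<1$. Thus
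$$\psi^*-\psi=O_p\big(n^{-1/3}+\xi_n(\nu,1)\big).\tag{8}$$
We have $\xi_n(\nu,1)\le\delta_{1,n}$, because either $N_2\ge n^{2/(4\nu+1)}$ or $N_1\le n^{2/(4\nu+1)}$. So (6) and (8) prove (i) for $d=3$.

Part (ii) follows by substitution, using
$$n^{-(\sigma+1)/6}\le\xi_n(\nu,1).\tag{9}$$
This inequality is equivalent to $4\sigma^2-11\sigma+9\ge0$, which holds for all $\sigma$. □

### 6.3. Proof of Theorem 2 and of the corollary

We use the empirical Bernstein inequality of Maurer and Pontil [14, Theorem 4]. If $Z_1,\dots,Z_m$ are independent and identically distributed in $[0,1]$, with unbiased sample variance $V$, then with probability at least $1-\delta$,
$$\mathrm EZ_1-\frac1m\sum_iZ_i\le\sqrt{\frac{2V\log(2/\delta)}m}+\frac{7\log(2/\delta)}{3(m-1)}.$$
Apply it conditionally on the second subsample to $\pm G_q$ and $\pm H_q$, rescaled to $[0,1]$, with $\delta=2/(\log n)^2$. There are $O(\log n)$ dyadic values $q\le n^{2/9}$. Hence, outside an event of probability $O(1/\log n)$,
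$$|\hat A_q-\bar A_q|\le t(G_q),\qquad|\hat B_q-\bar B_q|\le t(H_q)\qquad\text{for all }q\le n^{2/9}.\tag{10}$$

Write $\xi_n=\xi_n(\nu,\ell)$ and $\zeta_n=\zeta_n(\nu,\ell)$, and put
$$N_*=(n/\sqrt\ell)^{2/(4\nu+1)},\qquad M_*=(n/\ell)^{1/(2\nu+1)}.$$
Then
$$q^{-2\sigma}/\tau_q=(N_*/q)^{2\nu+1/2},\qquad q^{-\sigma-1}/\tau'_q=(M_*/q)^{\nu+1/2},$$
and $q^{2-\sigma}n^{-1/2}\le(q^{-2\sigma}\tau_q)^{1/2}$. Lemma 3 therefore gives
$$\mathrm E|\bar A_q|\le C(N_*/q)^2\tau_q\quad(q\ge N_*),\qquad\mathrm E|\bar B_q|\le C(M_*/q)^2\tau'_q\quad(M_*\le q\le n^{1/6}).$$

Fix $\kappa\ge1$. By Markov's inequality and summation over $q$, outside an event of probability at most $C\kappa^{-2}$ we have $|\bar A_q|\le\tau_q$ for all $q>\kappa N_*$, and $|\bar B_q|\le\tau'_q$ for all $\kappa M_*<q\le n^{1/6}$. Together with (10), this implies
$$\hat N\le N':=\max(n^{1/9},\kappa N_*),\qquad\hat M\le M':=\min(n^{1/6},\kappa M_*).$$
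Since $\nu>2$, we have $N'\le n^{2/9}$ for large $n$. On the same event, the maximality of $\hat N$ and $\hat M$ gives
$$|\hat\psi_{\hat N,\hat M}-\psi|\le|\hat\psi_{N',M'}-\psi|+\sum_{n^{1/9}<q\le N'}\{t(G_q)+\tau_q\}+\sum_{q\le M'}\{t(H_q)+\tau'_q\},\tag{11}$$
where the last sum is omitted in Model 1. We bound the expectations of the three terms. The constants $C_\kappa$ may depend on $\kappa$.

If $\nu\ge17/4$, then $N'=n^{1/9}$ for large $n$, and the first sum is empty. If $\nu<17/4$, then $N'=\kappa N_*$ for large $n$. In this case Lemma 3 bounds the mean of the first sum by
$$C\sum_{n^{1/9}<q\le N'}\Big\{\tau_q+\ell^{1/4}q^{-1/4}(q^{-2\sigma}\tau_q)^{1/2}\Big\}\le C_\kappa\,\xi_n\,(1+\ell^{1/4}n^{-1/36})\le C_\kappa\xi_n.$$
Here we used that $\tau_q$ and $(q^{-2\sigma}\tau_q)^{1/2}$ increase with $q$ and both equal $\xi_n$ at $q=N_*$.

The mean of the second sum is at most $C\sum_{q\le\kappa M_*}\tau'_q\le C_\kappa\zeta_n$. Finally, (6) and (9) give $\mathrm E|\hat\psi_{N',M'}-\psi|\le C_\kappa r_{d,n}(\nu,\ell)$.

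For $d=1,2$ we conclude that
$$\limsup_n\sup_f\mathrm P_f\big(|\hat\psi_{\hat N,\hat M}-\psi|>t\,r_{d,n}(\nu,\ell)\big)\le C\kappa^{-2}+C_\kappa/t.$$
Let $t\to\infty$ and then $\kappa\to\infty$. The case $d=3$ follows by conditioning as in Section 6.2 and using (8).

If $\min(f(a),f(b))\ge1/R$, then $f\ge1/(2R)$ at the points of $[a,b]$ within distance $1/(2R^2)$ of an endpoint. Hence $\hat a-a$ and $b-\hat b$ are uniformly $O_p(1/n)$. By (7), so is $\psi^*-\psi$, which proves the last assertion of Theorem 2. □

*Proof of the corollary.* Put $D_j=f^{(j)}(1)-f^{(j)}(0)$ for $j\le\min(s,3)$. Formula (3), applied to $g^{(j)}$, and the bound $\mathrm E|\hat g_{1,k}-g_k|\le Cn^{-1/2}$ give
$$\mathrm E|\hat D_j-D_j|\le C\big(Q^{-(\nu-j)}+Q^4n^{-1/2}\big)=o(1/\log n).$$
If one of these $D_j$ is nonzero, then $\mathrm P(\hat h^*=\hat h^{(2)})\to1$ and Theorem 2 applies.

Suppose that they all vanish. We claim that $\hat h^{(1)}$ has the rate $r_{1,n}(\nu,\ell)$. For $\nu\le4$ this is Theorem 2, since $f\in\mathcal C_1$.

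For $\nu>4$, let $u$ be the second derivative of the extension of period 1, and put $\beta'=\min(\nu-4,1/4)$. The functions $u$ and $u'$ are continuous, and $u''$ is bounded and $\beta'$-Hölder between consecutive integers. Hence $\|u''(\cdot-t)-u''\|_2\le C|t|^{\beta'}$. By Parseval's identity and (3),
$$\|u-S_qu\|_2\le Cq^{-2}\|u''-S_qu''\|_2\le Cq^{-2-\beta'}.$$
So (5) holds with $\nu$ replaced by $\min(\nu,17/4)$, and this replacement does not change $r_{1,n}$. The proof of Theorem 2 in Model 1 uses only part (a) of Lemma 3, so the claim follows.

Since $r_{1,n}\le r_{2,n}$, both candidates for $\hat h^*$ have the rate $r_{2,n}(\nu,\ell)$. If $\nu>3$, then $s\ge3$ and $\mathrm P(\hat h^*=\hat h^{(1)})\to1$, which gives the second assertion. □

### 6.4. Proof of Theorem 3

In this section, constants depend only on $\bar\nu$ unless indicated otherwise. The method is the classical comparison of one density with a mixture of perturbations. The first family below is of the type used in [1].

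**Lemma 5.** *Let $f_0$ be a density with $0<\psi(f_0)\le C$, and let $\rho_1,\dots,\rho_J\in\,]0,1]$. Let $\mathcal F_1,\dots,\mathcal F_J$ be finite sets of densities such that $\psi(f)\ge\psi(f_0)+c_0\rho_j$ for $f\in\mathcal F_j$. Suppose that some mixture $\bar{\mathrm P}$ of their sample laws is within total variation distance $1/3$ of $\mathrm P_{f_0}$. Then, for every selector $\tilde h$, there are $j$ and $f\in\mathcal F_j\cup\{f_0\}$ such that*
$$\mathrm P_f(|\tilde h/h_1-1|>c_1\rho_j)\ge1/3,$$
*where $c_1>0$ depends only on $c_0$ and $C$.*

*Proof.* Choose $c_1\in\,]0,1/3[$ so that $h_1(f)/h_1(f_0)\le1-3c_1\rho_j$ for $f\in\mathcal F_j$. Let
$$\mathcal E=\{|\tilde h/h_1(f_0)-1|>c_1\min_j\rho_j\}.$$
Either $\mathrm P_{f_0}(\mathcal E)\ge1/3$, and we are done, or $\bar{\mathrm P}(\mathcal E^c)\ge1/3$. In the second case $\mathrm P_f(\mathcal E^c)\ge1/3$ for some $j$ and some $f\in\mathcal F_j$. On $\mathcal E^c$,
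$$\frac{\tilde h}{h_1(f)}\ge\frac{1-c_1\rho_j}{1-3c_1\rho_j}\ge1+2c_1\rho_j.\qquad□$$

The total variation condition holds whenever $\chi^2(\bar{\mathrm P},\mathrm P_{f_0})\le4/9$.

**Two families of perturbations.** Let $f_0(x)=1+\frac12\cos2\pi x$ on $[0,1]$. Let $\phi\ne0$ be smooth, with compact support in $]0,1[$ and integral zero. Let $\eta$ be smooth on $[0,\infty[$, zero on $[1/2,\infty[$, with integral zero and $\eta'(0)=1$. For $\lambda\in\{1,\ell\}$ and a small constant $\gamma\in\,]0,1[$, we consider densities $f_0+p$ of two types. The scale $q$ need no longer be dyadic.

*Interior type*, for $\nu\le17/4$:
$$p(x)=\gamma q^{-\nu}\sum_{i=0}^{q-1}\theta_i\,\phi(qx-i),\qquad q=\lceil(n/\sqrt\lambda)^{2/(4\nu+1)}\rceil,$$
where the $\theta_i$ are independent uniform signs.

*Boundary type:*
$$p(x)=\gamma q^{-\nu}\eta(qx),\qquad q=(n/\lambda)^{1/(2\nu+1)}.$$

In both cases $\int p=0$ and $\|p^{(j)}\|_\infty\le C\gamma q^{j-\nu}$ for $j\le\bar\nu+1$. So $f_0+p$ is a density if $\gamma$ is small. Interpolating between consecutive derivatives, and using $q\le n$, we obtain
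$$\|p\|_{\nu'}\le C\gamma\qquad\text{whenever }\nu'\in\,]2,\bar\nu[\text{ and }|\nu'-\nu|<1/\log n.\tag{12}$$
The interior type satisfies the boundary conditions of Model 1.

We next bound the change in $\psi$. For the interior type, $\int_0^1(p'')^2=\gamma^2q^{4-2\nu}\int(\phi'')^2$. Since $\phi$ has integral zero,
$$\Big|\int_0^1f_0''p''\Big|=\Big|\int_0^1f_0^{(4)}p\Big|\le C\gamma q^{-\nu-1},$$
which is negligible because $\nu\le17/4<5$.

For the boundary type, $f_0''(0)=-2\pi^2$ gives
$$2\int_0^1f_0''p''=-2f_0''(0)p'(0)-2\int_0^1f_0'''p'=4\pi^2\gamma q^{1-\nu}+O(\gamma q^{-\nu}).$$
Hence, for large $n$ and some $c_0=c_0(\gamma)>0$,
$$\psi(f_0+p)-\psi(f_0)\ge\begin{cases}c_0\,\xi_n(\nu,\lambda)&\text{for the interior type,}\\ c_0\,\zeta_n(\nu,\lambda)&\text{for the boundary type.}\end{cases}\tag{13}$$
By (12) and (13), these densities belong to the required classes if $R_0$ is large enough.

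**Likelihood ratios.** Take two independent perturbations $p,\tilde p$ of the same type, with parameters $\nu,\tilde\nu$ and scales $q\le\tilde q$. Let $L,\tilde L$ be the likelihood ratios of the corresponding mixtures with respect to $\mathrm P_{f_0}$. Then
$$\mathrm E_{f_0}L\tilde L=\mathrm E\Big(1+\int\frac{p\tilde p}{f_0}\Big)^n\le\mathrm E\exp\Big(n\int\frac{p\tilde p}{f_0}\Big),$$
where the last two expectations are over the signs. Put $x=n\gamma^2q^{-\nu}\tilde q^{-\tilde\nu-1}$.

For the boundary type, the exponent is at most $Cx$. Since $nq^{-2\nu}=\lambda q$, and likewise for $\tilde q$, we have $x=\gamma^2\lambda(q/\tilde q)^{1/2}$.

For the interior type, given $p$, the exponent is a sum of $\tilde q$ independent signs with coefficients bounded by $Cx$. The inequality $\cosh t\le e^{t^2/2}$ bounds the expectation by $\exp(C\tilde qx^2)$. Since $nq^{-2\nu}\le\sqrt{\lambda q}$, and likewise for $\tilde q$, we have $\tilde qx^2\le\gamma^4\lambda(q/\tilde q)^{1/2}$.

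We can therefore fix $\gamma$ so small that, for both types,
$$\mathrm E_{f_0}L\tilde L\le\exp\{\tfrac14\lambda(q/\tilde q)^{1/2}\}.\tag{14}$$

**Proof of (i).** Take $\lambda=1$ and $J=1$. By (14), $\chi^2\le e^{1/4}-1<4/9$. Lemma 5 and (13) give the lower bound $\xi_n(\nu,1)$ in all three models for $\nu\le17/4$. They also give the lower bound $\zeta_n(\nu,1)$ in Models 2 and 3. Two cases remain.

For the rate $n^{-1/2}$ in Model 1, take $p(x)=\frac12n^{-1/2}\cos2\pi x$. Then $\psi$ increases by at least $4\pi^4n^{-1/2}$, and $\chi^2\le e^{1/4}-1$. Lemma 5 applies.

For the rate $n^{-1/3}$ in Model 3, put $\delta=(4n)^{-1/3}$ and consider the densities
$$3x^2\ \text{ on }[0,1],\qquad\frac{3x^2}{1-\delta^3}\ \text{ on }[\delta,1].$$
Both belong to $\mathcal C_3(\nu,R_0)$ if $R_0$ is large enough. Their sample laws are at total variation distance at most $n\delta^3=1/4$. Their values of $\psi$ are $36$ and $36(1-\delta)/(1-\delta^3)^2$, which differ by at least $18\delta$ for large $n$. Lemma 5 applies with the second density in the role of $f_0$.

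Thus $\pi_n(\nu,1)\ge1/3$ for all large $n$, provided $c$ is small enough.

**Proof of (ii).** Remove $\nu^*$, $4$ and $17/4$ from $]2,\bar\nu[$. On each remaining open interval $O$, the rate $r_{d,n}(\nu,\ell)$ is eventually given by just one of $\xi_n$, $\zeta_n$, $n^{-1/2}$ and $n^{-1/3}$, uniformly on compact subsets. In the last two cases, part (i) gives the conclusion for every $\nu\in O$.

In the first two cases use the corresponding type of perturbation, with $\lambda=\ell$. Let $I\subset O$ be any compact interval with nonempty interior. Choose $J=\lfloor\sqrt{\log n}\rfloor$ equally spaced points $\nu_1,\dots,\nu_J$ in its middle third.

For two distinct points, the ratio of the smaller scale to the larger is at most $2\exp(-c_I\sqrt{\log n})$, with $c_I>0$. Let $\bar{\mathrm P}$ be the average of the $J$ mixtures. By (14),
$$1+\chi^2(\bar{\mathrm P},\mathrm P_{f_0})\le\frac{(\log n)^{1/4}}J+\exp\Big(\ell\,e^{-c_I\sqrt{\log n}/2}\Big)\longrightarrow1.$$
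For every large $n$, Lemma 5 therefore gives an index $j$ and a density $f$ with
$$\mathrm P_f\big(|\tilde h/h_1-1|>c_1r_{d,n}(\nu_j,\ell)\big)\ge1/3.$$
The constant $c_1$ does not depend on $I$.

Now let $|\nu-\nu_j|<1/\log n$. By (12), this density belongs to $\mathcal C_d(\nu,R)$. The exponents of $\xi_n$ and $\zeta_n$ are 1-Lipschitz functions of $\nu$, so $r_{d,n}(\nu,\ell)\le e\,r_{d,n}(\nu_j,\ell)$.

Take $c\le c_1/e$, and let $U_n$ be the interior of $\{\nu\in O:\pi_n(\nu,\ell)\ge1/3\}$. We have shown that $U_n$ meets $I$ for all large $n$. Since $I$ is arbitrary, each set $\bigcup_{n\ge k}U_n$ is open and dense in $O$. By Baire's theorem, $\bigcap_k\bigcup_{n\ge k}U_n$ is a dense $G_\delta$ subset of $O$, and $\limsup_n\pi_n(\nu,\ell)\ge1/3$ at each of its points. Taking the union over the finitely many intervals $O$ completes the proof. □
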